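# Two Polynomials Yield Uniformly Near-Optimal Controllers at an Algebraic Rate for Finite-Horizon Lipschitz Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial sub-solutions of the Hamilton-Jacobi-Bellman (HJB) equation approximate a value function from below. A guarantee on closed-loop cost requires a super-solution instead, and in general no single smooth super-solution is close to the value function. We consider finite-horizon problems with locally Lipschitz data and a compact input set, whose trajectories from a compact set of initial states stay bounded. We show that the minimum of two polynomials of degree $d$ can be chosen to be a super-solution within $O(d^{-1/2}\log^{3/2}d)$ of the value function. The associated controller has loss of the same order from every initial condition in that set. The constant depends on the state dimension, but the exponent and the number of polynomials do not. No controllability, and no smoothness of the value function, is assumed. For input-affine problems with a convex input set and a cost convex in the input, the same rate is attained by switching between two polynomial feedback laws of degree $d$. Finally, we show that one law does not suffice, and that no dimension-independent number of time-invariant Lipschitz laws suffices.

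## I. Introduction

Consider the Optimal Control Problems (OCPs), indexed by an initial condition $(x_0,t_0)$,

$$
\begin{aligned}
&V(x_0,t_0):=\inf_{\mathbf u}\Big\{\int_{t_0}^Tc(x(t),\mathbf u(t),t)\,dt+g(x(T))\Big\},\\
&\dot x(t)=f(x(t),\mathbf u(t)),\qquad \mathbf u(t)\in U,\qquad x(t_0)=x_0 .
\end{aligned}\tag{1}
$$

The Value Function (VF) $V$ is a viscosity solution of the HJB equation $H[V]=0$, $V(\cdot,T)=g$, where

$$
H[J](x,t):=\nabla_tJ(x,t)+\min_{u\in U}\{c(x,u,t)+\nabla_xJ(x,t)^Tf(x,u)\}. \tag{2}
$$

Any differentiable $J$ defines a controller, by selecting a minimizer in Eq. (2). The *loss* of a controller is its cost minus $V(x_0,t_0)$.

Jones and Peet [1] proved that polynomial sub-solutions ($H[J]\ge0$, $J(\cdot,T)\le g$) approximate $V$ uniformly, and that a hierarchy of Sum-Of-Squares (SOS) programs finds sub-solutions converging to $V$ in $L^1$. They also bounded the loss of the controller defined by $J\in C^2$ by a multiple of $\|J-V\|_{W^{1,\infty}}$.

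When $V$ is not $C^1$, this bound cannot tend to zero, because $C^1$ is closed in $W^{1,\infty}$. The obstruction is not an artifact of the bound: in Example 1 below, every $J\in C^2$ loses at least $1/2$ from some initial state. A minimum of several polynomials can have the kinks that one polynomial lacks. This leads to two questions.

**Q1:** Can a fixed number of polynomials of degree $d$, the same number in every dimension, form a super-solution whose distance to $V$ decays like a power of $d$?

**Q2:** Does the resulting controller attain that rate from every initial condition?

### A. Q1: Polynomial Super-Value Functions

Convergence rates for the SOS approach are given in [3], [4]. They concern lower bounds on $V$.

Upper approximations are usually minima of many simple functions. Ancona and Bressan [5] and Bressan and Priuli [6] use quadratics centered on a net, which is refined as the tolerance decreases. Max-plus methods also use minima of quadratics, and with $k$ quadratics of a common Hessian the error is in general no better than order $k^{-2/n}$ [7]. Kunisch and Vásquez-Varas [8] approximate semiconcave functions by smoothed minima of $C^2$ functions. In each case the number of functions tends to infinity.

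We answer **Q1** in Theorem 1. For Lipschitz OCPs (Defn. 1), two polynomials suffice, with error $O(\varepsilon_d)$, where

$$
\varepsilon_d:=d^{-1/2}(\log d)^{3/2}.
$$

The proof has three steps.

1. We blend open-loop inputs into one Lipschitz relaxed feedback. Its loss is controlled by the logarithm of the Jacobian of its flow, so every state is very close to a state with small loss.
2. We construct a second feedback. By switching between the two, any trajectory can follow a neighboring trajectory of the first feedback at a nearly constant offset. The offset need not be removed, which is why controllability is not needed.
3. We put a small price on switching, and convolve the two resulting value functions with a polynomial kernel.

Several ingredients are borrowed. Blending controllers with density weights is due to Rantzer and Ceragioli [9]. Using an inf-convolution to select a nearby reference state is standard in discontinuous feedback design [10]. Value functions with switching costs were studied by Capuzzo Dolcetta and Evans [11]. The kernel is a needle polynomial in the sense of Kroó and Swetits [12].

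### B. Q2: Performance Bounds That Hold From Every Initial Condition

In [2], Jones and Peet extend their bound to certain nonsmooth $J$, and show that a small $W^{1,p}$ error with $p<\infty$ does not bound the loss. For infinite-horizon problems with quadratic input cost, smooth feedback laws are constructed in [13]. Their loss tends to zero uniformly if $V$ is $C^1$ or semiconvex, and in $L^p$, $p<\infty$, if $V$ is semiconcave. The patchy feedbacks of [5], [6] are uniformly near-optimal, but use a growing number of patches.

Hybrid controllers with few modes are known for the stabilization of fully actuated systems on compact manifolds [14], [15]. The use of time dependence to evade topological obstructions goes back to [16], [17]. We know of no published algebraic bound on the worst-case loss for general Lipschitz OCPs with a bounded number of polynomial pieces.

We answer **Q2** in Theorem 2. For Lipschitz OCPs the loss is $O(\varepsilon_d)$ from every initial condition in the set of interest, including under sample-and-hold implementation. Unlike the bounds in [1], [2], ours needs neither a small gradient error nor a small HJB residual. It uses only the sign of the residual.

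These are approximation theorems. We do not give a convex program for finding the two polynomials, and we do not know whether the exponent $1/2$ is optimal.

## II. Notation

### A. Standard Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $B(z,r)$ for the closed ball and $\mu$ for Lebesgue measure. The set $\mathcal P_d$ consists of the polynomials in $(x,t)\in\mathbb R^{n+1}$ of total degree at most $d$. For $s\in\mathbb R$ let $s^\pm:=\max\{\pm s,0\}$.

### B. Non-Standard Notation

We combine the vector field and the running cost into

$$F(x,u,t):=(f(x,u),c(x,u,t))\in\mathbb R^{n+1}.$$

For $v=(v^f,v^c)\in\mathbb R^n\times\mathbb R$ we set

$$
A_vW:=\nabla_tW+v^c+\nabla_xW^Tv^f .
$$

Thus $H[W](x,t)=\min_{u\in U}A_{F(x,u,t)}W(x,t)$. The letter $C$ denotes positive constants that depend only on the OCP and may change from line to line. Numbered constants are fixed.

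## III. Optimal Control Problems

**Definition 1.** The tuple $\{c,g,f,\Lambda,\Omega,U,T\}$ is a *Lipschitz OCP* if the following hold.

1. $U\subset\mathbb R^m$ is nonempty and compact.
2. The functions $f,c,g$ are locally Lipschitz on $\mathbb R^n\times U$, $\mathbb R^n\times U\times[0,T]$ and $\mathbb R^n$, respectively.
3. $\Lambda\subset\mathbb R^n$ is compact and $\Omega\subset\mathbb R^n$ is a closed ball. For every $(x_0,t_0)\in\Lambda\times[0,T]$ and every measurable input, the trajectory in Eq. (1) exists on $[t_0,T]$ and stays in $\Omega$.

The OCP is *input-convex* if, in addition, $U$ is convex, $f$ is affine in $u$ and $c$ is convex in $u$.

Item 3 is the reachable set condition of [1]. It says that $\Omega$ is not an active state constraint.

Multiply $f,c,g$ by a nonnegative, compactly supported Lipschitz function of $x$ that equals one near $\Omega$. This changes neither the data on $\Omega$ nor the trajectories from $\Lambda$, and it preserves input-convexity. In Sections IV–VI we therefore assume that the data vanish for $x$ outside a fixed ball. We fix $M\ge1$ bounding $|F|$, $|g|$ and their Lipschitz constants.

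A *relaxed input* is a measurable map $\nu$ from $[0,T]$ to the probability measures on $U$. It acts through

$$F(x,\nu(t),t):=\int_UF(x,u,t)\,\nu(t)(du).$$

By Gronwall's inequality there is $L\ge M$ such that the cost of every relaxed input is an $L$-Lipschitz function of the initial condition $(x,t)\in\mathbb R^n\times[0,T]$. Hence $V$ is also $L$-Lipschitz. The cost of a relaxed input is at least $V$, by Theorem 3 in the Appendix.

Throughout, $K$ is a large integer and

$$
h:=T/K\le 1/8,\qquad t_k:=kh,\qquad \ell:=\log(1/h).
$$

We call $[t_k,t_{k+1}]$ the $k$-th *period*. We also set $S:=2(n+1)3^n$ and $\eta:=\theta h$, where the constant $\theta$ is fixed so large that

$$
\exp(8LM\sqrt n/\theta)-1\le\frac1{8S}. \tag{3}
$$

## IV. A Blend Of Open-Loop Inputs Is Near-Optimal Outside A Very Small Set

We first approximate the VF by the costs of polynomially many inputs.

**Lemma 1.** There are $N\le Ch^{-n-1}$ relaxed inputs $\nu_1,\dots,\nu_N$, each constant in the interior of every period, whose costs $\varphi_\alpha(x,t)$ satisfy

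$$
\min_\alpha\varphi_\alpha\le V+Ch\quad\text{on }\mathbb R^n\times[0,T]. \tag{4}
$$

Moreover, with $F_\alpha(x,t):=F(x,\nu_\alpha(t),t)$, we have $\varphi_\alpha(\cdot,T)=g$ and $A_{F_\alpha}\varphi_\alpha=0$ almost everywhere.

*Proof.* Take an $h$-net, with at most $Ch^{-n}$ points, of the ball supporting the data. For each net point $\bar x$ and each $t_k$, choose an input whose cost from $(\bar x,t_k)$ is at most $V(\bar x,t_k)+h$. Extend it arbitrarily to $[0,T]$. On each period, replace it by the distribution of its values over that period.

Over one period, and from a common initial state, the two inputs give increments of state and cost that differ by at most $Ch^2$. By the discrete Gronwall inequality, their total costs differ by at most $Ch$. This proves Eq. (4) at the points $(\bar x,t_k)$, and the Lipschitz bounds extend it to the whole ball and all times. Outside the ball all costs vanish.

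The last identity holds because $\varphi_\alpha$ plus the accumulated running cost is constant along the trajectories of $\nu_\alpha$. ∎

We now blend these inputs. Define

$$
\Phi:=-\eta\log\sum_\alpha e^{-\varphi_\alpha/\eta},\qquad
\lambda_\alpha:=e^{(\Phi-\varphi_\alpha)/\eta},\qquad
b:=\sum_\alpha\lambda_\alpha F_\alpha .
$$

The weights $\lambda_\alpha$ are positive and sum to one. The function $\Phi$ is $L$-Lipschitz, so

$$
\log\lambda_\alpha\ \text{ is }(2L/\eta)\text{-Lipschitz in }(x,t). \tag{5}
$$

In particular, $b$ is $(C/h)$-Lipschitz on each period. When we work on a closed period, each $\nu_\alpha$ keeps its interior value at the endpoints.

Let $\Gamma(y,t)$ be the cost of the trajectory of $\dot x=b^f(x,s)$ starting at $(y,t)$, with running cost $b^c$ and terminal cost $g$. This trajectory is generated by a relaxed input, so $\Gamma\ge V$. The function $\Gamma(\cdot,t)$ is bounded and continuous.

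**Proposition 1.** For every $(x,t)\in\mathbb R^n\times[0,T]$,

$$
\int_{B(x,1)}\exp\Big(\frac{\Gamma(y,t)-V(y,t)}{\eta}\Big)dy\le CN. \tag{6}
$$

Consequently there is a constant $C_1$ such that every ball $B(x,h^2)$ contains a point $y$ with

$$\Gamma(y,t)\le V(y,t)+C_1h\ell .$$

*Proof.* Almost everywhere,

$$
\nabla\Phi=\sum_\alpha\lambda_\alpha\nabla\varphi_\alpha,\qquad
\eta\nabla_x\lambda_\alpha=\lambda_\alpha(\nabla_x\Phi-\nabla_x\varphi_\alpha).
$$

Lemma 1 gives $-\nabla_x\varphi_\alpha^TF_\alpha^f=\nabla_t\varphi_\alpha+F^c_\alpha$. Therefore

$$
\begin{aligned}
\eta\operatorname{div}_xb^f
&=\nabla_x\Phi^Tb^f-\sum_\alpha\lambda_\alpha\nabla_x\varphi_\alpha^TF^f_\alpha+\eta\sum_\alpha\lambda_\alpha\operatorname{div}_xF^f_\alpha\\
&=A_b\Phi+\eta\sum_\alpha\lambda_\alpha\operatorname{div}_xF_\alpha^f .
\end{aligned}\tag{7}
$$

Let $X_s(y)$ be the flow of $b^f$ from time $t$ to time $s$. Each $X_s$ is bi-Lipschitz. By Fubini's theorem, for almost every $y$, both Eq. (7) and the chain rule for $\Phi$ hold at $(X_s(y),s)$ for almost every $s$.

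We have $\Phi(\cdot,T)=g-\eta\log N$ and $|\operatorname{div}_xF^f_\alpha|\le nM$. Liouville's formula (Theorem 4) then gives, for almost every $y$,

$$
\begin{aligned}
\Gamma(y,t)&=\Phi(y,t)+\eta\log N+\int_t^TA_b\Phi(X_s(y),s)\,ds\\
&\le\Phi(y,t)+\eta\log N+\eta\log\det DX_T(y)+nMT\eta .
\end{aligned}
$$

Since $\Phi\le\min_\alpha\varphi_\alpha\le V+Ch$, the integrand in Eq. (6) is at most $CN\det DX_T(y)$. The flow is injective and has speed at most $M$, so

$$
\int_{B(x,1)}\det DX_T(y)\,dy=\mu\big(X_T(B(x,1))\big)\le\mu\big(B(x,1+MT)\big).
$$

This proves Eq. (6). It follows that the integrand is at most $CNh^{-2n}$ somewhere in $B(x,h^2)$. Taking logarithms proves the last claim. ∎

## V. A Second Feedback Removes The Exceptional Set

In this section we show the following.

(A) There is a second feedback such that switching between it and $b$ reproduces the motion of any nearby trajectory of $b$.

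(B) The two feedbacks give two Lipschitz functions close to the VF. Each satisfies a dissipation inequality unless it exceeds the other by a definite margin.

### A. Two Modes Can Follow Any Neighboring Trajectory

Fix a period $[t_k,t_{k+1}]$. For each point $q$ of the lattice $2Mh\,\mathbb Z^n$, write $\lambda^q_\alpha:=\lambda_\alpha(q,t_k)$ and $F_\alpha^q:=F_\alpha(q,t_k)$. By Eqs. (3) and (5),

$$
|\lambda_\alpha(x,t)-\lambda_\alpha^q|\le\frac{\lambda^q_\alpha}{8S}
\quad\text{whenever }|(x,t)-(q,t_k)|\le4M\sqrt n\,h. \tag{8}
$$

*a) Correction directions.* Consider the compact, convex, symmetric set

$$
Z_q:=\Big\{\sum_\alpha w_\alpha F^q_\alpha\ :\ \sum_\alpha w_\alpha=0,\ \ |w_\alpha|\le\tfrac12\lambda_\alpha^q\Big\}\subset\mathbb R^{n+1}.
$$

Among the bases of $\operatorname{span}Z_q$ contained in $Z_q$, choose one of maximal absolute determinant. Pad it with zero vectors to obtain $e_{q,1},\dots,e_{q,n+1}\in Z_q$. By Cramer's rule there is a linear map $\Xi_q:\operatorname{span}Z_q\to\mathbb R^{n+1}$ such that

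$$
\Xi_q(Z_q)\subset[-1,1]^{n+1},\qquad \sum_j\Xi_q(v)_j\,e_{q,j}=v. \tag{9}
$$

Let $w^{q,j}$ be a weight vector that represents $e_{q,j}$ in the definition of $Z_q$.

*b) Cutoffs in space and time.* Let $\chi_q:\mathbb R^n\to[0,1]$ be $(Mh)^{-1}$-Lipschitz, equal to one where $|x-q|_\infty\le2Mh$, and equal to zero where $|x-q|_\infty\ge3Mh$. Split the lattice into its $3^n$ classes modulo $6Mh\,\mathbb Z^n$. Within one class, the sets $\{\chi_q>0\}$ are disjoint.

Divide the period into $S$ slots of equal length. Label the slots by the triples $(Q,j,\pm)$, where $Q$ is a class and $1\le j\le n+1$. Let $\psi(t)$ be the tent function of height one on each slot. It vanishes at the ends of the slot and has integral $h/(2S)$ over it.

*c) The two modes.* Set $\lambda^1:=\lambda$. On the slot $(Q,j,\pm)$, set

$$
\lambda^2(x,t):=\lambda(x,t)\pm\psi(t)\sum_{q\in Q}\chi_q(x)\,w^{q,j}.
$$

By Eq. (8), $\lambda^2$ is a probability vector. *Mode* $i\in\{1,2\}$ is the field

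$$
v_i(x,t):=\sum_\alpha\lambda^i_\alpha(x,t)F_\alpha(x,t).
$$

Thus $v_1=b$. Each $v_i(x,t)$ is an average of the vectors $F(x,u,t)$, $u\in U$, so $|v_i|\le M$. On the period, $\lambda^i$ is $(C/h)$-Lipschitz for the norm $\sum_\alpha|\cdot|$. Hence $v_i$ is $(C/h)$-Lipschitz, with $C$ independent of $N$.

**Lemma 2.** Let $|x-y|\le h$, and let $y(\cdot)$ be the mode 1 trajectory from $(y,t_k)$. There is a signal $i:[t_k,t_{k+1}]\to\{1,2\}$, with at most $2n+2$ switches, whose trajectory $x(\cdot)$ from $(x,t_k)$ satisfies

$$
\Big|\int_{t_k}^{t_{k+1}}v_{i(t)}(x(t),t)\,dt-\int_{t_k}^{t_{k+1}}b(y(t),t)\,dt\Big|\le Ch^2. \tag{10}
$$

*Proof.* Choose a lattice point $q$ with $|x-q|_\infty\le Mh$, and let $Q$ be its class. During the period, every switched trajectory from $x$ stays in $\{\chi_q=1\}$. Eq. (8) applies along these trajectories and along $y(\cdot)$.

For $\xi\in[-1,1]^{n+1}$ define a signal as follows. For each $j$, use mode 2 on the initial part of the slot $(Q,j,\operatorname{sign}\xi_j)$ over which $\psi$ has integral $|\xi_j|h/(2S)$. Use mode 1 at all other times. This signal has at most $2n+2$ switches, and its trajectory $x_\xi$ depends continuously on $\xi$ in the uniform norm.

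Define

$$
D(\xi):=\frac{2S}h\int_{t_k}^{t_{k+1}}\sum_\alpha\big(\lambda_\alpha(y(t),t)-\lambda_\alpha(x_\xi(t),t)\big)F^q_\alpha\,dt .
$$

Along both trajectories $|F_\alpha-F_\alpha^q|\le Ch$. Hence the difference of the two integrals in Eq. (10) equals

$$
\frac h{2S}\Big(\sum_j\xi_je_{q,j}-D(\xi)\Big)+O(h^2). \tag{11}
$$

The coefficients of the vectors $F^q_\alpha$ in $D(\xi)$ sum to zero. By Eq. (8), the $\alpha$-th coefficient has absolute value at most $2S\cdot\lambda_\alpha^q/(4S)=\lambda^q_\alpha/2$. Thus $D(\xi)\in Z_q$.

By Eq. (9), $\Xi_q\circ D$ is a continuous map of the cube $[-1,1]^{n+1}$ into itself. Brouwer's theorem gives a fixed point, and at a fixed point the bracket in Eq. (11) vanishes. ∎

### B. Existence Of A Dissipative Pair Of Lipschitz Functions

Set $a:=4C_1\ell+2L$, and define the $a$-Lipschitz functions

$$
G_k(x):=\min_{y\in\mathbb R^n}\{\Gamma(y,t_k)+a|x-y|\},\qquad 0\le k\le K .
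$$

**Lemma 3.** We have $G_K=g$ and $0\le G_k-V(\cdot,t_k)\le ah/2$. For every $x$ and every $k<K$, some signal with at most $2n+2$ switches has a trajectory from $(x,t_k)$ satisfying

$$
\int_{t_k}^{t_{k+1}}v^c_{i(t)}(x(t),t)\,dt+G_{k+1}(x(t_{k+1}))\le G_k(x)+Cah^2. \tag{12}
$$

*Proof.* Since $\Gamma\ge V$ and $V$ is $L$-Lipschitz, any minimizer $y$ in the definition of $G_k(x)$ satisfies

$$
G_k(x)\ge V(x,t_k)+(a-L)|x-y|. \tag{13}
$$

This gives the lower bound. Together with $\Gamma(\cdot,T)=g$, it also gives $G_K=g$. By Prop. 1 and $h\le1/8$,

$$
G_k(x)-V(x,t_k)\le C_1h\ell+(a+L)h^2\le ah/2 .
$$

As $a-L\ge a/2$, Eq. (13) now implies $|x-y|\le h$.

Apply Lemma 2 to $x$ and $y$, and call the endpoints $x'$ and $y'$. By Eq. (10), $|x'-y'|\le|x-y|+Ch^2$, and the two running costs differ by at most $Ch^2$. Moreover,

$$
G_{k+1}(x')\le\Gamma(y',t_{k+1})+a|x'-y'|,\qquad
\Gamma(y,t_k)=\int_{t_k}^{t_{k+1}}b^c(y(t),t)\,dt+\Gamma(y',t_{k+1}).
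$$

Combining these four facts proves Eq. (12). ∎

We next pass from Eq. (12) to a differential inequality. Set $\gamma:=ah^2$. We call the intervals $I_k:=[t_k+h^2,t_{k+1}]$, $0\le k<K$, *working intervals*. All other times in $\mathbb R$ are *buffer times*.

**Proposition 2.** There are $(Ca/h)$-Lipschitz functions $W_1,W_2:\mathbb R^{n+1}\to\mathbb R$ and a constant $C_2\ge1$ such that, for $i=1,2$:

1. $W_i(\cdot,T)=g$, and $|W_i-V|\le Cah$ on $\mathbb R^n\times[0,T]$.
2. $W_i$ is $Ca$-Lipschitz in $x$.
3. $|W_1-W_2|\le\gamma$, and $W_1-W_2$ is $C_2a$-Lipschitz in $(x,t)$.
4. On working intervals, $A_{v_i}W_i\le0$ almost everywhere in $\{W_i<W_{3-i}+\gamma\}$.
5. At buffer times, almost everywhere, $A_vW_i\le0$ for all $|v|\le M$.

*Proof.* Let $\hat G_k:=G_k+(K-k)\delta$, where $\delta=C_3ah^2$ and $C_3$ is chosen in Part 2. The constants that appear before this choice do not depend on $C_3$.

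**Part 1: A switching problem on one period.** For $t\in[t_k,t_{k+1}]$ define

$$
Y_i(x,t):=\inf\Big\{\int_t^{t_{k+1}}v^c_{i(s)}(x(s),s)\,ds+\gamma\cdot\#\text{switches}+\hat G_{k+1}(x(t_{k+1}))\Big\}.
$$

The infimum is over trajectories that start at $(x,t)$ in mode $i$ and switch finitely often. Immediate and simultaneous switches are allowed. Clearly $|Y_1-Y_2|\le\gamma$ and $Y_i(\cdot,t_{k+1})=\hat G_{k+1}$.

The modes are $(C/h)$-Lipschitz and the period has length $h$. So the cost of each signal is $Ca$-Lipschitz in $x$, and the same holds for $Y_i$.

Now let $t<t'$. Staying in mode $i$ on $[t,t']$ shows that

$$Y_i(x,t)\le Y_i(x,t')+Ca(t'-t).$$

Conversely, take a signal that starts at time $t$, and postpone to $t'$ all of its switches in $[t,t']$. This shows that

$$Y_i(x,t')\le Y_i(x,t)+Ca(t'-t).$$

Hence $Y_i$ is $Ca$-Lipschitz in $(x,t)$.

Suppose $Y_i(x,t)<Y_{3-i}(x,t)+\gamma$ and $t<t_{k+1}$. A signal that first switches before time $t+s$ costs at least $Y_{3-i}(x,t)+\gamma-Cas$. For small $s>0$ this exceeds $Y_i(x,t)$, so such signals may be omitted from the infimum. Along the mode $i$ trajectory we therefore have

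$$
Y_i(x,t)\ge\int_t^{t+s}v_i^c+Y_i(x(t+s),t+s).
$$

If $Y_i$ is differentiable at $(x,t)$, dividing by $s$ and letting $s\to0$ gives

$$
A_{v_i}Y_i(x,t)\le0. \tag{14}
$$

**Part 2: Joining the periods.** Use the signal from Lemma 3, with one additional switch at $t_k$ if necessary. Together with the Lipschitz bound on $Y_i$, this gives

$$
Y_i(x,t)\le\hat G_k(x)-\delta+Cah^2\qquad\text{for }t\in[t_k,t_k+h^2]. \tag{15}
$$

On the $k$-th period define

$$
W_i:=(1-\sigma)\hat G_k+\sigma Y_i,\qquad\sigma(t):=\min\{1,(t-t_k)/h^2\}.
$$

Then $W_i(\cdot,t_k)=\hat G_k$ and $W_i(\cdot,t_{k+1})=\hat G_{k+1}$, so the definitions on successive periods agree.

On $(t_k,t_k+h^2)$, Eq. (15) implies, almost everywhere and for all $|v|\le M$,

$$
A_vW_i\le h^{-2}(Y_i-\hat G_k)+Ca\le-C_3a+Ca .
$$

Choose $C_3$ so that the right side is nonpositive. Finally, set

$$
W_i:=\hat G_0-M(1+a)t\ \text{ for }t<0,\qquad W_i:=g-M(1+a)(t-T)\ \text{ for }t>T .
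$$

Statements 2 and 5 now hold, and Statement 4 is Eq. (14).

**Part 3: The remaining bounds.** Since $K\delta\le Cah$, Lemma 3 and the Lipschitz bound on $Y_i$ show that $\hat G_k$ and $Y_i$ are both within $Cah$ of $V$ on the $k$-th period. As $\hat G_K=g$, this proves Statement 1. It also gives $|\nabla_tW_i|\le Ca/h$.

On each period $W_1-W_2=\sigma(Y_1-Y_2)$. This function is bounded by $\gamma$ and has Lipschitz constant at most $\gamma/h^2+Ca\le Ca$. It vanishes at every $t_k$ and outside $[0,T]$. Statement 3 follows. ∎

## VI. Two Polynomials Form A Super-Solution That Converges At An Algebraic Rate

Convolution does not preserve the non-convex inequality $H[W]\le0$. However, the margin $\gamma$ in Prop. 2 ensures that, wherever $W_i$ is nearly the smaller function, a single linear inequality holds on a whole neighborhood. That inequality survives convolution with the following kernel.

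**Lemma 4.** Fix $R\ge1$, and let $r:=h^2/(8C_2)$. There is a nonnegative polynomial $\rho$ on $\mathbb R^{n+1}$, of degree at most $C\ell/h^2$ with $C$ depending also on $R$, such that

$$
\int_{|w|\le2R}\rho=1,\qquad\int_{r\le|w|\le2R}\rho\le h^4 .
$$

*Proof.* Let $\mathsf T_p$ be the Chebyshev polynomial of degree $p$, and set

$$
\rho_0(w):=\mathsf T_p\Big(1+\frac{r^2-|w|^2}{4R^2}\Big)^2 .
$$

This polynomial has degree $4p$, and $\rho_0\le1$ for $r\le|w|\le2R$. For $s\ge0$ we have $\mathsf T_p(1+s)\ge\frac12(1+\sqrt{2s})^p$. Hence $\rho_0\ge\frac14(1+r/(2R))^{2p}$ on $B(0,r/2)$.

After normalization, the second integral is at most $Cr^{-n-1}(1+r/(2R))^{-2p}$. This is at most $h^4$ for some $p\le C\ell/h^2$. ∎

**Theorem 1.** For every Lipschitz OCP there are constants $C$ and $d_0$ with the following property. For each $d\ge d_0$ there exist $P_1,P_2\in\mathcal P_d$, bounded by $C$ on $\Omega\times[0,T]$, such that for $i=1,2$,

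$$
0\le P_i-V\le C\varepsilon_d\quad\text{on }\Lambda\times[0,T], \tag{16}
$$

$$
P_i(\cdot,T)\ge g\quad\text{on }\Omega, \tag{17}
$$

$$
H[P_i]\le-\varepsilon_d\quad\text{on }E_i:=\{(x,t)\in\Omega\times[0,T]:P_i\le P_{3-i}+1/d\}. \tag{18}
$$

If the OCP is input-convex, there are also polynomial maps $\kappa_1,\kappa_2\in(\mathcal P_d)^m$, taking values in $U$ on a neighborhood of $\Omega\times[0,T]$, such that

$$
\nabla_tP_i+c(x,\kappa_i,t)+\nabla_xP_i^Tf(x,\kappa_i)\le-\varepsilon_d\quad\text{on }E_i. \tag{19}
$$

*Proof.* Fix a Lipschitz function $\zeta:\mathbb R^{n+1}\to[0,1]$ that equals one within distance one of $\Omega\times[0,T]$ and is supported in a ball $B(0,R)$. With $\rho$ and $r$ from Lemma 4, define the polynomials

$$
\tilde P_i(z):=\int\rho(z-w)\,\zeta(w)W_i(w)\,dw .
$$

Their degrees are at most that of $\rho$. Throughout the proof, $z=(x,t)\in\Omega\times[0,T]$.

**Part 1: Values and gradients.** Both $\zeta W_i$ and its weak gradient are bounded by $Ca/h\le Ch^{-2}$. By Lemma 4,

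$$
(\tilde P_i,\nabla\tilde P_i)(z)=\int_{B(z,r)}\rho(z-w)\,(W_i,\nabla W_i)(w)\,dw+O(h^2). \tag{20}
$$

The kernel has mass between $1-h^4$ and $1$ on this ball, and $W_i$ varies by at most $Car/h\le Cah$ there. Statements 1 and 2 of Prop. 2 therefore give

$$
|\tilde P_i(z)-V(z)|\le Cah,\qquad|\nabla_x\tilde P_i(z)|\le Ca. \tag{21}
$$

**Part 2: The margin.** Suppose that

$$
\tilde P_i(z)\le\tilde P_{3-i}(z)+\gamma/2. \tag{22}
$$

By Statement 3, the numbers $(\tilde P_i-\tilde P_{3-i})(z)$ and $(W_i-W_{3-i})(z)$ differ by at most $C_2ar+2\gamma h^4$. Since $C_2ar=\gamma/8$, a second use of Statement 3 gives

$$
W_i-W_{3-i}\le\frac\gamma2+\frac\gamma4+2\gamma h^4<\gamma\quad\text{on }B(z,r). \tag{23}
$$

**Part 3: The dissipation inequality.** Extend $v_i$ to buffer times by using its value at a nearest working time. Distinct working intervals are at distance at least $h^2\ge8r$. So if $B(z,r)$ meets $\mathbb R^n\times I_k$, every time in the ball has its nearest working time in $I_k$. In that case

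$$|v_i(w)-v_i(z)|\le Cr/h\le Ch\quad\text{for all }w\in B(z,r).$$

Assume Eq. (22), and let $v$ be the constant vector $v_i(z)$. At almost every $w\in B(z,r)$ we have $A_vW_i(w)\le Cah$. At working times this follows from Eq. (23) and Statements 2 and 4. At buffer times it follows from Statement 5. Eq. (20) now yields

$$
A_{v_i(z)}\tilde P_i(z)\le Cah. \tag{24}
$$

The vector $v_i(z)$ is an average over $u\in U$ of $F(x,u,t')$, for some $t'$ with $|t'-t|\le h^2$. Replacing $t'$ by $t$ changes only the cost component, and by at most $Mh^2$. A minimum does not exceed an average, so Eq. (22) implies

$$
H[\tilde P_i](z)\le Cah. \tag{25}
$$

**Part 4: Polynomial feedback laws.** Suppose the OCP is input-convex. At working times, let $\bar u_i\in U$ be the barycenter of the probability measure $\sum_\alpha\lambda_\alpha^i\nu_\alpha$. Extend it to buffer times in the same way as $v_i$. It is $(C/h)$-Lipschitz on each working interval. By affinity and Jensen's inequality,

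$$
f(x,\bar u_i(z))=v_i^f(z),\qquad c(x,\bar u_i(z),t)\le v_i^c(z)+Mh^2. \tag{26}
$$

Fix $u_0\in U$ and define

$$
\kappa_i(z):=u_0+\int_{B(0,R)}\rho(z-w)\,(\bar u_i(w)-u_0)\,dw .
$$

This is a polynomial map of degree at most that of $\rho$. It takes values in $U$ on $B(0,R)$, because $U$ is convex and the kernel is nonnegative with mass at most one.

We claim that Eq. (22) implies

$$
A_{F(x,\kappa_i(z),t)}\tilde P_i(z)\le Cah. \tag{27}
$$

If $B(z,r)$ meets a working interval, then $|\kappa_i(z)-\bar u_i(z)|\le Ch$, and the claim follows from Eqs. (21), (24) and (26). Otherwise it follows from Statement 5 and Eq. (20).

**Part 5: Choice of parameters.** Take $K=\lfloor c_0\sqrt{d/\log d}\rfloor$. Choose the constant $c_0>0$ so small that $\rho$ has degree at most $d$ for all large $d$. For large $d$ we then have $ah\le C\varepsilon_d$ and $\gamma/2\ge1/d$.

Let $C_4\varepsilon_d$ bound the quantities $Cah$ in Eqs. (21), (25) and (27), and define

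$$
P_i:=\tilde P_i+(C_4+1)\,\varepsilon_d\,(1+T-t).
$$

Eq. (21) gives the uniform bound on $P_i$ and Eq. (16). It also gives Eq. (17), because $V(\cdot,T)=g$. Since $P_1-P_2=\tilde P_1-\tilde P_2$, Eq. (22) holds on $E_i$. Hence Eqs. (25) and (27) give Eqs. (18) and (19). ∎

The error in Eq. (16) cannot in general be $o(1/d)$. For $f=0$, $c=0$ and $g(x)=|x|$ on $\Lambda=[-1,1]$, this is Bernstein's lower bound for polynomial approximation of $|x|$.

## VII. A Performance Bound That Holds From Every Initial Condition

Let $P_1,P_2$ be as in Theorem 1. Let $\kappa_i(x,t)$ be any minimizer in Eq. (2) for $J=P_i$. For an input-convex OCP we may instead take the polynomial laws of Theorem 1. With either choice, Eq. (19) holds. Define the controller

$$
\kappa(x,t):=\begin{cases}\kappa_1(x,t)&\text{if }P_1(x,t)\le P_2(x,t),\\ \kappa_2(x,t)&\text{otherwise.}\end{cases} \tag{28}
$$

A discontinuous closed loop need not have Carathéodory solutions. We therefore also treat two implementations whose trajectories always exist.

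**Theorem 2.** For every Lipschitz OCP there are $C$ and $d_0$ such that, for all $d\ge d_0$ and all $(x_0,t_0)\in\Lambda\times[0,T]$, each of the following inputs has loss at most $C\varepsilon_d$.

1. Any measurable input satisfying $\mathbf u(t)=\kappa(x(t),t)$ almost everywhere.
2. The sample-and-hold input $\mathbf u(t)=\kappa(x(s_j),s_j)$ for $t\in[s_j,s_{j+1})$, where $\{s_j\}$ is any partition of $[t_0,T]$ with steps at most $d^{-5}$.
3. For an input-convex OCP with the polynomial laws, the hysteresis input. It starts with an index $i$ minimizing $P_i(x_0,t_0)$, applies $\kappa_i$ until $P_i=P_{3-i}+1/d$, then changes index and repeats.

In the third case there are at most $C\sqrt d\,(\log d)^{3/2}$ switches.

*Proof.* All trajectories stay in $\Omega$, by Defn. 1. Define

$$
m_i(t):=P_i(x(t),t)+\int_{t_0}^tc(x(s),\mathbf u(s),s)\,ds,\qquad m_*:=\min\{m_1,m_2\}.
$$

By Eq. (17), the total cost is at most $m_*(T)$. By Eq. (16), $m_*(t_0)\le V(x_0,t_0)+C\varepsilon_d$. It is therefore enough to prove $m_*(T)\le m_*(t_0)$.

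*Case 1.* The functions $m_1,m_2,m_*$ are Lipschitz. For almost every $t$, they are all differentiable and the closed-loop equation holds. Let $i$ be the index selected by Eq. (28) at such a time. The function $m_i-m_*$ is nonnegative and vanishes at $t$. Hence $\dot m_*(t)=\dot m_i(t)$, which is negative by Eq. (19).

*Case 2.* By Markov's inequality (Theorem 5), the first and second derivatives of $P_i$ are bounded by $Cd^4$ on $\Omega\times[0,T]$. So for fixed $u$, the function $(x,t)\mapsto A_{F(x,u,t)}P_i(x,t)$ is $Cd^4$-Lipschitz there.

Let $i$ be the index selected at $s_j$. For large $d$, we have $\dot m_i\le-\varepsilon_d+C/d\le0$ on $[s_j,s_{j+1}]$. Thus

$$m_*(s_{j+1})\le m_i(s_{j+1})\le m_i(s_j)=m_*(s_j).$$

*Case 3.* Between two consecutive switches, $P_1-P_2$ changes by $2/d$. Switching times therefore cannot accumulate, and the trajectory is well defined.

While index $i$ is in use, $(x(t),t)\in E_i$, so $m_i$ decreases by Eq. (19). At each switch, the value of the function in use drops by $1/d$. Hence

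$$
V(x_0,t_0)\le\text{cost}\le m_*(t_0)-\frac{\#\text{switches}}d\le V(x_0,t_0)+C\varepsilon_d-\frac{\#\text{switches}}d .
$$

This bounds both the loss and the number of switches. ∎

The proof shows that $\min\{P_1,P_2\}$ bounds the closed-loop cost through Eqs. (17) and (19), which do not involve $V$. Subtracting any sub-solution obtained from the SOS program of [1] therefore gives a bound on the loss that can be checked without knowing the VF.

## VIII. Examples: Both The Second Law And The Time Dependence Are Needed

Both examples are input-convex and have polynomial data, so Theorems 1 and 2 apply to them in full. The first is an instance of the familiar obstruction to continuous feedback [16].

**Example 1.** Let $\dot x=u$, $U=\Lambda=[-1,1]$, $c=u^2/2$, $g=-x^2$ and $T=1$. Consider any locally Lipschitz feedback with values in $U$. This includes the controller defined by any $J\in C^2$, which is the projection of $-\nabla_xJ$ onto $U$.

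The terminal state depends continuously on $x_0$. It is nonpositive for $x_0=-1$ and nonnegative for $x_0=1$. So it is zero for some $x_0\in\Lambda$, and the cost from that state is nonnegative. One of the constant inputs $\pm1$ shows that $V(x_0,0)\le-1/2$. The loss is therefore at least $1/2$.

**Example 2.** Let the state be $(\Theta,y)\in\mathbb R^{m\times m}\times\mathbb R^m$, let $U$ be the unit ball of $\mathbb R^m$, and take

$$
\dot\Theta=0,\qquad\dot y=\Theta u,\qquad c=0,\qquad g=-|y|^2,\qquad T=2,
$$

$$
\Lambda=\{(ee^T,se):e\in\mathbb R^m,\ |e|=1,\ |s|\le1\}.
$$

From $(ee^T,se)$, the vector $y$ moves along the line through $e$ with speed at most one. The optimal cost from time zero is thus $-(|s|+2)^2\le-4$. It is attained by moving away from the origin at full speed, a rule that does not depend on time.

**Proposition 3.** In Example 2, let $\kappa_1,\dots,\kappa_m$ be any $m$ locally Lipschitz, time-invariant feedback laws with values in $U$. There is an initial state in $\Lambda$ from which, starting at time zero, every measurable switching among these laws has loss at least $3$.

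*Proof.* Under law $i$, the coordinate $s$ obeys

$$\dot s=\omega_i(e,s):=e^T\kappa_i(ee^T,se),$$

and $\omega_i(-e,-s)=-\omega_i(e,s)$. It suffices to find an initial state in $\Lambda$ from which every switched trajectory has $|s(2)|\le1$.

If $\omega_i(e,\bar s)\le0$ for all $i$, then by Gronwall's inequality no switched trajectory crosses $\bar s$ upward. The analogous statement holds for downward crossings. Define the continuous function

$$
\beta(e,s):=\min_{s\le\bar s\le1}\ \max_i\ \omega_i(e,\bar s)^+,\qquad |s|\le1 .
$$

If $\beta(e,1)=0$ for some $e$, start from $s=1$. Then $s(2)\le1$, and the speed bound gives $s(2)\ge-1$, as required.

Assume now that $\beta(e,1)>0$ for all $e$. Define $\Psi:\mathbb S^{m-1}\times[-1,1]\to\mathbb R^m$ by

$$
\Psi_i(e,s):=\beta(e,s)\,\omega_i(e,s)^+-\beta(-e,-s)\,\omega_i(e,s)^- .
$$

This map is continuous, and $\Psi(-e,-s)=-\Psi(e,s)$. If $\beta(e,s)>0$, then some $\omega_i(e,s)$ is positive, so $\Psi(e,s)$ has a positive component.

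Extend $\Psi$ to $1\le s\le2$ by interpolating linearly from $\Psi(e,1)$ to $(1,\dots,1)$. Extend it to $-2\le s\le-1$ by oddness. The extension has no zeros with $|s|\ge1$.

Collapsing each end $s=\pm2$ to a point gives a continuous odd map $\mathbb S^m\to\mathbb R^m$. By the Borsuk–Ulam theorem it has a zero $(e,s)$, necessarily with $|s|<1$. Since $(-e,-s)$ is also a zero, $\beta(e,s)=\beta(-e,-s)=0$.

Hence there are $-1\le s_1\le s\le s_2\le1$ such that $\omega_i(e,s_1)\ge0$ and $\omega_i(e,s_2)\le0$ for every $i$. Every switched trajectory from $(ee^T,se)$ then stays in $[s_1,s_2]$. ∎

## IX. Conclusion

For every finite-horizon Lipschitz OCP in the sense of Defn. 1, two polynomials of degree $d$ define a controller whose loss is $O(d^{-1/2}\log^{3/2}d)$ from all initial conditions in $\Lambda\times[0,T]$. Their minimum certifies its cost. For input-convex problems, the controller can consist of two polynomial laws and one polynomial switching function. One law does not suffice, and if the laws must be time-invariant, the number required is unbounded over dimensions.

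Our constants grow rapidly with $n$, and the construction starts from near-optimal open-loop inputs. Two problems remain open. The first is to determine the best exponent in Theorem 1, which lies between $1/2$ and $1$. The second is to compute the pair by convex optimization.

## Appendix

Besides the theorems of Rademacher, Brouwer and Borsuk–Ulam, we use the following classical results.

**Theorem 3 (Filippov–Ważewski relaxation [18]).** Let $U$ be compact and let $F$ be bounded and Lipschitz. The trajectory and accumulated cost of any relaxed input are uniform limits of the trajectories and accumulated costs of ordinary measurable inputs with the same initial condition.

**Theorem 4 (Liouville's formula; see [19]).** Let $v(x,s)$ be a bounded vector field on $\mathbb R^n$, measurable in $s$ and Lipschitz in $x$ uniformly in $s$. Its flow $X_s$ from time $t$ consists of bi-Lipschitz homeomorphisms, and for almost every $y$,

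$$
\det DX_T(y)=\exp\int_t^T\operatorname{div}_xv(X_s(y),s)\,ds .
$$

**Theorem 5 (Markov's inequality [20]).** For every compact convex set $E$ with nonempty interior there is a constant $C_E$ such that every polynomial $P$ of degree at most $d$ satisfies

$$\sup_E|\nabla P|\le C_E\,d^2\sup_E|P| .$$
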